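# How Poor Is the Pseudo-Inverse? Sharp Lower Bounds for Fisher's Discriminant with Fewer Observations than Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the pseudo-inverse Fisher linear discriminant (FLD) can perform on two equiprobable Gaussian classes with shared covariance $\Sigma$, when the sample covariance has rank $\rho$ below the dimension $d$. Write $\gamma=\rho/d$ and $D=\|\mu_1-\mu_0\|/\sqrt{\lambda_{\min}(\Sigma)}$.

As $\rho\to\infty$ with $\gamma$ tending to a limit in $[0,1)$, we prove that for arbitrary $\Sigma$ the error is, with probability tending to one, at least $\Phi(-\frac12\sqrt{(1+o(1))\psi(\gamma)}\,D)$. Here $\psi(\gamma)=\frac12(\sqrt{\gamma+\gamma^4}-\gamma^2)$ for $\gamma\le\frac12$, and $\psi(\gamma)=\gamma(1-\gamma)$ otherwise. The function $\psi$ cannot be reduced. For small $\gamma$ the factor multiplying $D$ therefore has order $\gamma^{1/4}$, which disproves and replaces a bound of order $\gamma^{1/2}$ stated by Durrant and Kabán.

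We also give a finite sample bound, attained at every confidence level, for all linear rules whose normal lies in the range of the sample covariance. Finally, we construct problems on which pseudo-inverse FLD asymptotically beats ridge FLD and the converged random projection ensemble for every value of their parameters.

**Keywords:** Linear Discriminant Analysis, Pseudo-inverse, Lower Bounds, Random Projections, Spiked Covariance

## 1. Introduction

With fewer observations than dimensions, the sample covariance in Fisher's rule must be pseudo-inverted or regularized. Durrant and Kabán [6] showed that averaging randomly projected discriminants is a form of regularization. They supported this choice with an upper bound on the error of the ensemble and a lower bound on the error of pseudo-inverse FLD, $\hat h_+$. The latter, [6, Theorem 3.3], asserts that for every nonsingular $\Sigma$, with high probability,

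$$\mathrm{Err}(\hat h_+)\ \ge\ \Phi\left(-\frac{C_N}{2}\sqrt{\frac{\rho}{d}\cdot\frac{\|\mu_1-\mu_0\|^2+\mathrm{Tr}(\Sigma)\frac{N}{N_0N_1}}{\lambda_{\min}(\Sigma)}}\right). \tag{1.1}$$

Here $N_0,N_1$ are the class sizes and $N=N_0+N_1$. At a fixed confidence level, the explicit factor $C_N$ tends to 1 when $N\to\infty$ and $\lambda_{\max}(\Sigma)/\mathrm{Tr}(\Sigma)\to0$.

The unusual feature of (1.1) is that it covers every problem, including those most favourable to the pseudo-inverse. Other work addresses different questions. Raudys and Duin [14] gave an asymptotic error formula for spherical classes. Bickel and Levina [2] proved that the *worst-case* error tends to $1/2$ when $d/N\to\infty$. For non-spherical $\Sigma$, the pseudo-inverse has been studied as a matrix estimate [9], through moment bounds [10], and through deterministic equivalents for bounded spectra [3]. Asymptotic errors are also known for ridge FLD [5] and for the ensemble [12]. We know of no earlier determination of the *best case* over all covariances.

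We find the optimal coefficient to put in place of $\rho/d$ in (1.1), and show that the trace term can then be dropped. For $d/\rho<2+2\sqrt2$ this asymptotically strengthens (1.1). For larger ratios, which are those of interest in [6], it shows that (1.1) is false. The optimal coefficient is attained by a spherical covariance when $d\le2\rho$, and by one with a single large eigenvalue when $d>2\rho$. The same family of examples gives the order of the condition number at which the pseudo-inverse can escape random guessing. It also shows that the ranking of the pseudo-inverse and the ensemble can be reversed.

Section 2 fixes notation, Section 3 states three theorems, and Section 4 proves them. Section 5 draws out their consequences. One random matrix calculation is deferred to the appendix.

## 2. Preliminaries

We observe $N_y\ge1$ independent points from $\mathcal N(\mu_y,\Sigma)$, $y\in\{0,1\}$, where $\Sigma\succ0$ has condition number $\kappa$. The pooled within-class covariance estimate $\hat\Sigma$ has rank $\rho=N-2$, and we assume $1\le\rho<d$. Put

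$$\gamma=\frac\rho d,\qquad \delta=\mu_1-\mu_0\ne0,\qquad \Delta^2=\delta^T\Sigma^{-1}\delta,\qquad D^2=\frac{\|\delta\|^2}{\lambda_{\min}(\Sigma)}\ge\Delta^2 .$$

We write $\mathrm{Err}$ for the generalization error given the training set, with the two query classes equally likely.

By standard Gaussian theory [11], $\hat\Sigma$ is a positive multiple of $S=\Sigma^{1/2}G^TG\Sigma^{1/2}$, where $G$ is $\rho\times d$ with i.i.d. $\mathcal N(0,1/\rho)$ entries. Moreover,

$$\hat\delta:=\hat\mu_1-\hat\mu_0=\delta+\xi,\qquad \frac{\hat\mu_0+\hat\mu_1}2=\frac{\mu_0+\mu_1}2+\nu\xi+\zeta,\qquad \nu=\frac{N_0-N_1}{2N},$$

where $\xi\sim\mathcal N(0,\frac{N}{N_0N_1}\Sigma)$, $\zeta\sim\mathcal N(0,\Sigma/N)$ and $G$ are independent.

For $w\neq0$ define $\|w\|_\Sigma^2=w^T\Sigma w$, the *separation* $s(w)=w^T\delta/\|w\|_\Sigma$, and the *offset* $\ell(w)=w^T(\nu\xi+\zeta)/\|w\|_\Sigma$. The rule $\mathbf 1\{w^T(x_q-\frac{\hat\mu_0+\hat\mu_1}2)>0\}$ has error

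$$\mathrm{Err}=\tfrac12\Phi\left(-\tfrac12s(w)+\ell(w)\right)+\tfrac12\Phi\left(-\tfrac12s(w)-\ell(w)\right). \tag{2.1}$$

With any other threshold, the Bayes error of the one-dimensional projected problem still gives

$$\mathrm{Err}\ge\Phi\left(-\tfrac12|s(w)|\right). \tag{2.2}$$

We consider three choices of $w$:

- pseudo-inverse FLD $\hat h_+$, with $w_+=\hat\Sigma^+\hat\delta$;
- ridge FLD, with $w=(\hat\Sigma+\lambda I)^{-1}\hat\delta$ and $\lambda>0$;
- the converged ensemble of [6], with $w=\mathrm E_R[R^T(R\hat\Sigma R^T)^{-1}R]\hat\delta$, where $R$ is a $k\times d$ standard Gaussian matrix and $1\le k\le\rho-2$.

The *spiked model* with parameters $\theta\ge1$ and $\Delta>0$ is

$$\Sigma=\mathrm{diag}(\theta,1,\dots,1),\qquad \delta=\sqrt\theta\,\Delta\,e_1 .$$

It has $\kappa=\theta$ and $D^2=\theta\Delta^2$.

All bounds on Gaussian singular values below come from the following fact [15]. For $n\le p$, the $n$ singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$. We abbreviate "with probability tending to one" to w.h.p. The letters $c,C$ denote positive constants independent of $\rho$.

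## 3. Theory

The first theorem holds at every sample size and uses only the fact that $w_+$ lies in the range of $\hat\Sigma$. The second gives the optimal coefficient for $w_+$ itself. The third compares $\hat h_+$ with its regularized competitors.

**Theorem 3.1 (Finite sample bound).** *Let $s_*$ be the maximum of $s(w)$ over nonzero $w$ in the range of $\hat\Sigma$. Let $F=\chi^2_\rho/\chi^2_{d-\rho}$ be a ratio of independent chi-squared variables. For $t>0$ put*

$$B(t)=t\,\delta^T\Sigma\left(\lambda_{\min}^2(\Sigma)I+t\Sigma^2\right)^{-1}\delta .$$

*Then*

$$\Pr\{s_*^2\le B(t)\}\ge\Pr\{F\le t\}, \tag{3.1}$$

*with equality for all $t$ in every spiked model. Furthermore,*

$$B(t)\le\min\left\{\frac{\sqrt t}2D^2,\ \frac{t\kappa^2}{1+t\kappa^2}\Delta^2\right\}. \tag{3.2}$$

By (2.2), with probability at least $\Pr\{F\le t\}$, all linear rules with normal in this range have error at least $\Phi(-\frac12\sqrt{B(t)})$. They include FLD on any selection of principal components of $\hat\Sigma$, even if the true parameters are used to select them. In the spiked model $B(t)$ equals the second term in (3.2), and it equals the first when $\theta=t^{-1/2}\ge1$.

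To state the main result, define

$$\psi(\gamma)=\begin{cases}\frac12\left(\sqrt{\gamma+\gamma^4}-\gamma^2\right),&\gamma\le\frac12,\\[2pt] \gamma(1-\gamma),&\gamma\ge\frac12,\end{cases}\qquad \theta(\gamma)=\begin{cases}\dfrac{1-\gamma^2}{\sqrt{\gamma+\gamma^4}},&\gamma\le\frac12,\\[6pt] 1,&\gamma\ge\frac12.\end{cases}$$

**Theorem 3.2 (Optimal lower bound for pseudo-inverse FLD).** *Let $\rho\to\infty$ and $\gamma\to\gamma_0\in[0,1)$, and fix $\epsilon\in(0,1)$.*

*(i) For every sequence of covariances, means and class sizes, w.h.p. $s(w_+)^2\le(1+\epsilon)\psi(\gamma)D^2$, and hence*

$$\mathrm{Err}(\hat h_+)\ge\Phi\left(-\tfrac12\sqrt{(1+\epsilon)\psi(\gamma)}\,D\right).$$

*(ii) In the spiked model with $\theta=\theta(\gamma)$, $N_0=N_1$ and any sufficiently large fixed $\Delta$, w.h.p.*

$$\mathrm{Err}(\hat h_+)\le\Phi\left(-\tfrac12\sqrt{(1-\epsilon)\psi(\gamma)}\,D\right).$$

Part (i) places no restriction on the spectrum of $\Sigma$. As $\gamma\to0$ we have $\psi(\gamma)\sim\sqrt\gamma/2$, so the best possible separation has order $\gamma^{1/4}D$. The maximum of $\psi$ is $\psi(\frac12)=\frac14$, so the separation never asymptotically exceeds $D/2$.

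**Theorem 3.3 (Comparison with regularization).** *Consider the spiked model with fixed $\Delta$. Let $\rho\to\infty$, $\gamma\to0$, $\gamma\theta^2\to\tau\in(0,\infty)$ and $N_1/N\to\pi\in(0,1)$. Put $\eta=1/(\pi(1-\pi))$. The following limits hold in probability.*

*(i) For pseudo-inverse FLD,*

$$\mathrm{Err}(\hat h_+)\to\frac12\sum_\pm\Phi\left(-\frac{\tau\Delta^2\pm(1-2\pi)\eta}{2\sqrt{\tau(\tau+1)\Delta^2+\eta}}\right).$$

*(ii) Uniformly over converged ensembles with $1\le k\le\rho-2$ and ridge rules with $\lambda>0$,*

$$\mathrm{Err}\to\begin{cases}\Phi\left(-\dfrac{\sqrt\tau\,\Delta^2}{2\sqrt{\tau\Delta^2+4}}\right)&\text{if }N_0=N_1,\\[10pt] \dfrac12&\text{if }\dfrac{|N_0-N_1|}{N\sqrt\gamma}\to\infty.\end{cases}$$

*In particular, when $N_0=N_1$, pseudo-inverse FLD has strictly smaller limiting error than all these rules if and only if $\Delta^2<4(1-1/\tau)$.*

As $\tau\to\infty$ the limit in (i) tends to the Bayes error $\Phi(-\Delta/2)$. It can therefore be made arbitrarily small, although $\rho/d\to0$.

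## 4. Proofs

After rotating and rescaling the data, we may assume that $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ and $\min_i\lambda_i=1$. Then $D=\|\delta\|$.

### 4.1. Proof of Theorem 3.1

The ridge-like form of $B(t)$ is familiar from approximations to expected projection matrices [4], and splitting a Gaussian matrix into independent blocks is a standard device [7]. We obtain an exact inequality by choosing the splitting direction to depend on $t$, so that a cross term vanishes.

Put $a=\Sigma^{-1/2}\delta$. As $w$ runs over the range of $\hat\Sigma$, the vector $\Sigma^{1/2}w$ runs over the row space of $G\Sigma$. Thus $s_*$ is the length of the projection of $a$ onto that row space:

$$s_*^2=\min\{\|z\|^2: G\Sigma z=G\Sigma a\}.$$

Let $r=\Sigma(I+t\Sigma^2)^{-1}a$. Then

$$a=t\Sigma r+\Sigma^{-1}r,\qquad B(t)=t^2\|\Sigma r\|^2+t\|r\|^2 .$$

If $q\perp r$ and $Gq=Gr$, then $z=t\Sigma r+\Sigma^{-1}q$ is feasible. Its two summands are orthogonal, since their inner product is $t\,r^Tq$. Hence

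$$q\perp r,\quad Gq=Gr,\quad \|\Sigma^{-1}q\|^2\le t\|r\|^2\qquad\Longrightarrow\qquad s_*^2\le B(t). \tag{4.1}$$

Let the columns of $U$ be an orthonormal basis of $r^\perp$. The vector $g=Gr/\|r\|$ and the $\rho\times(d-1)$ matrix $G'=GU$ are independent, with i.i.d. Gaussian entries. The shortest $q\perp r$ with $Gq=Gr$ satisfies

$$\|q\|^2/\|r\|^2=g^T(G'G'^T)^{-1}g .$$

By Hotelling's distribution theorem [11], the right side has the law of $F$. Since $\|\Sigma^{-1}q\|\le\|q\|$, (4.1) proves (3.1).

In the spiked model $a=\Delta e_1$ and $G\Sigma=[\theta g,\,G']$. Writing $F=g^T(G'G'^T)^{-1}g$, the Sherman–Morrison formula gives

$$s_*^2=\Delta^2\theta^2g^T(\theta^2gg^T+G'G'^T)^{-1}g=\Delta^2\frac{\theta^2F}{1+\theta^2F}=B(F).$$

As $B$ is strictly increasing, (3.1) is then an equality.

Finally,

$$B(t)=\sum_i\delta_i^2\frac{t\lambda_i}{1+t\lambda_i^2}=\sum_ia_i^2\frac{t\lambda_i^2}{1+t\lambda_i^2}.$$

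Applying $1+t\lambda_i^2\ge2\sqrt t\lambda_i$ to the first sum and $\lambda_i\le\kappa$ to the second gives (3.2). □

### 4.2. Proof of Theorem 3.2

Let $m>0$ be the unique number such that

$$u_i:=\frac{m\lambda_i}{1+m\lambda_i}\quad\text{satisfy}\quad\sum_{i=1}^du_i=\rho .$$

Write $u_0=m/(1+m)=\min_iu_i$, and note that $u_0\le\gamma$. Let $\langle\cdot\rangle$ denote the average over $j=1,\dots,d$ with weights proportional to $u_j(1-u_j)$. Define

$$A=\frac1\rho\sum_ju_j(1-u_j),\qquad b=\langle u_j\rangle,\qquad \beta=b^2+\langle u_j(1-u_j)\rangle .$$

We need two lemmas. The first is a deterministic equivalent of a standard kind. For bounded spectra, its first formula is contained in [3, Theorem 2.1]. We need both formulas without a bound on $\|\Sigma\|$, and prove them in Appendix A.

**Lemma 4.1 (Deterministic equivalents).** *Suppose $\rho\to\infty$, $\gamma\to\gamma_0\in(0,1)$ and $m$ is bounded away from zero. Let $T=\Sigma^{1/2}S^+\Sigma^{1/2}$. For any sequences of deterministic unit vectors $a,y$,*

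$$a^TTy=\sum_ia_iy_i\frac{u_i^2}A+o_P(1),\qquad \|Ty\|^2=\sum_iy_i^2\frac{u_i^2\left((u_i-b)^2+\beta\right)}{A^3}+o_P(1).$$

The second lemma solves the resulting optimization over spectra.

**Lemma 4.2 (Extremal inequality).** *For every spectrum with $\min_i\lambda_i=1$ and every $u\in[u_0,1]$,*

$$f(u):=\frac{mA\,u(1-u)}{(u-b)^2+\beta}\le\psi(\gamma).$$

#### 4.2.1. Proof of Lemma 4.2

Let $v=\langle u_j^2\rangle-b^2$, so that $\beta=b-v$. From $\langle(u_j-u_0)(1-u_j)\rangle\ge0$ we get $v\le(b-u_0)(1-b)\le b-u_0$. Hence $b\ge\beta\ge u_0$. Also $A=1-\rho^{-1}\sum_ju_j^2\le1-\gamma$ by Cauchy–Schwarz.

*The case $\gamma\ge\frac12$.* These bounds give

$$f(u)\le(1-\gamma)\frac{u(1-u)}{1-u_0}.$$

If $u_0\le\frac12$, the fraction is at most $\frac12\le\gamma$. Otherwise $u(1-u)\le u_0(1-u_0)$, and the fraction is at most $u_0\le\gamma$.

*The case $\gamma<\frac12$.* Consider the nonnegative numbers

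$$Q_j=(u+u_j-1-b)^2+\beta .$$

Their average is $\langle Q_j\rangle=(1-u)^2+v+\beta=(1-u)^2+b$. Next, $m\lambda_j=u_j/(1-u_j)$ has average $1/A-1$. Expanding $Q_j$ in powers of $1-u_j$ therefore gives

$$\begin{aligned}m\langle\lambda_jQ_j\rangle&=\left(\tfrac1A-1\right)\left((u-b)^2+\beta\right)-2(u-b)b+(\beta-b^2)\\&=\frac{(u-b)^2+\beta}A-u^2 .\end{aligned}$$

Since $\lambda_j\ge1$, we have $\langle\lambda_jQ_j\rangle\ge\langle Q_j\rangle$. Using also $b\ge u_0$ and $1/m=1/u_0-1$,

$$\frac{(u-b)^2+\beta}{mA}\ge\frac{u^2}m+(1-u)^2+u_0=\frac{(u-u_0)^2+u_0}{u_0}.$$

For $p\in(0,\frac12]$, the arithmetic–geometric mean inequality gives

$$\begin{aligned}(u-p)^2+p&=(p+p^2)(1-u)^2+2p^2u(1-u)+(1-p+p^2)u^2\\&\ge2\left(\sqrt{p+p^4}+p^2\right)u(1-u)=\frac{p\,u(1-u)}{\psi(p)},\end{aligned} \tag{4.2}$$

with equality when $\frac u{1-u}=\frac p{1-p}\theta(p)$. Taking $p=u_0$ yields $f(u)\le\psi(u_0)$.

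It remains to check that $\psi$ increases on $(0,\frac12]$. Its derivative has the sign of $(1+4p^3)^2-16p^2(p+p^4)=1-8p^3$, so it does. Thus $f(u)\le\psi(\gamma)$. □

#### 4.2.2. The lower bound

By passing to subsequences, it suffices to treat three cases.

*Case 1: $\gamma_0=0$.* Here $F/\gamma\to1$ in probability and $\psi(\gamma)\sim\sqrt\gamma/2$. The claim follows from Theorem 3.1 with $t=(1+\epsilon)\gamma$.

*Case 2: $\gamma_0>0$ and $m\to0$.* Put $L=m^{-1/2}\to\infty$. The eigenvalues $\lambda_i\le L$ contribute at most $d\sqrt m=o(\rho)$ to $\sum_iu_i=\rho$. Hence at least $(1-o(1))\rho$ eigenvalues exceed $L$.

Fix $t>0$ and $\sigma\in(0,1)$, and let $r$ be as in Section 4.1. For large $\rho$, choose a deterministic subspace $W\subset r^\perp$ of dimension $\lfloor(1-\sigma)\rho\rfloor$ inside the span of the eigenvectors with eigenvalue above $L$. Write $Gr=g_1+g_2$ with $g_1\in GW$ and $g_2\perp GW$. Since $Gr$ is independent of the restriction of $G$ to $r^\perp$, w.h.p.

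$$\|g_1\|\le2\|r\|,\qquad\|g_2\|^2\le2\sigma\|r\|^2 .$$

By the singular value bounds, w.h.p. there are $q_1\in W$ and $q_2\in r^\perp$ with

$$Gq_j=g_j,\qquad \|q_1\|\le C_\sigma\|g_1\|,\qquad \|q_2\|\le C\|g_2\|,$$

where $C$ depends only on $\gamma_0$. Then $q=q_1+q_2$ satisfies

$$\|\Sigma^{-1}q\|\le\left(2C_\sigma/L+C\sqrt{2\sigma}\right)\|r\|\le\sqrt t\,\|r\|$$

once $\sigma$ is small and $\rho$ is large. By (4.1) and (3.2), w.h.p. $s_*^2\le\sqrt tD^2/2$. Taking $t=\psi(\gamma_0)^2$ proves the claim.

*Case 3: $\gamma_0>0$ and $m\ge c$.* Let $a$ and $y$ be the unit vectors along $\Sigma^{-1/2}\delta$ and $\Sigma^{-1/2}\hat\delta$. Then

$$s(w_+)=\Delta\,\frac{a^TTy}{\|Ty\|}. \tag{4.3}$$

Lemma 4.1 holds for all deterministic sequences, so its error probabilities vanish uniformly in $a,y$. Since $y$ is independent of $G$, we may apply it conditionally on $y$. The main term of $\|Ty\|^2$ is at least $u_0^3\ge c$, and that of $a^TTy$ is bounded, because $A\ge u_0(d-\rho)/\rho\ge c$. Cauchy–Schwarz now gives

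$$s(w_+)^2\le\Delta^2\sum_ia_i^2\frac{Au_i^2}{(u_i-b)^2+\beta}+o_P(\Delta^2)=\sum_i\delta_i^2f(u_i)+o_P(\Delta^2).$$

The equality uses $\Delta^2a_i^2=\delta_i^2/\lambda_i$ and $1/\lambda_i=m(1-u_i)/u_i$. Lemma 4.2 and $\Delta\le D$ complete the proof of (i).

#### 4.2.3. Attainment

Suppose first that $\gamma_0>0$, and write $\theta_0=\theta(\gamma_0)$. In the spiked model $u_0,b,\beta\to\gamma_0$ and $A\to1-\gamma_0$. Also $u_1\to u$, where $\frac u{1-u}=\frac{\gamma_0}{1-\gamma_0}\theta_0$.

The first coordinate of $\Sigma^{-1/2}\hat\delta$ tends to $\Delta$, and the squares of the others sum to $4/\gamma_0+o_P(1)$. By (4.3) and Lemma 4.1, $s(w_+)$ tends in probability to the positive number $s_\infty$ given by

$$s_\infty^2=\frac{(1-\gamma_0)\Delta^4u^4}{\Delta^2u^2\left((u-\gamma_0)^2+\gamma_0\right)+4\gamma_0^2}.$$

Since $\nu=0$, the offset $\ell(w_+)$ is $\mathcal N(0,1/N)$. Thus $\mathrm{Err}(\hat h_+)\to\Phi(-s_\infty/2)$. We have $D^2\to\theta_0\Delta^2$, and

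$$\lim_{\Delta\to\infty}\frac{s_\infty^2}{\theta_0\Delta^2}=\frac{\gamma_0u(1-u)}{(u-\gamma_0)^2+\gamma_0}=\psi(\gamma_0).$$

For $\gamma_0\le\frac12$ the last step is the equality case of (4.2). For $\gamma_0\ge\frac12$ it holds because $u=\gamma_0$.

If $\gamma_0=0$, then $\gamma\theta(\gamma)^2\to1$ and $\psi(\gamma)D^2\to\Delta^2/2$. Theorem 3.3(i), proved independently below, gives $\mathrm{Err}(\hat h_+)\to\Phi(-s_\infty/2)$ with $s_\infty^2=\Delta^4/(2\Delta^2+4)$. The ratio of $s_\infty^2$ to $\Delta^2/2$ tends to 1 as $\Delta\to\infty$. This proves (ii). □

### 4.3. Proof of Theorem 3.3

All limits in this section are in probability. Write

$$G=[g,G'],\qquad \xi=(\xi_1,\xi'),\qquad X=G\Sigma^{1/2}=[\sqrt\theta g,G'],\qquad K=XX^T .$$

The singular value bounds give $\|\gamma G'G'^T-I\|\to0$. Since $\gamma\theta\to0$, also $\|\gamma K-I\|\to0$. Moreover $\xi_1/\sqrt\theta\to0$ and $\gamma\|\xi'\|^2\to\eta$.

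The vectors $g$ and $g'=G'\xi'/\|\xi'\|$ are independent $\mathcal N(0,I/\rho)$, so they are asymptotically orthonormal. With an error that tends to zero in norm,

$$\sqrt\gamma X\hat\delta=\sqrt\tau\Delta\,g+\sqrt\eta\,g'+o_P(1). \tag{4.4}$$

*The pseudo-inverse.* Since $S^+=X^TK^{-2}X$, the vector $w_+$ is a positive multiple of $w=\sqrt\gamma X^T\alpha$, where $\alpha=(\gamma K)^{-2}\sqrt\gamma X\hat\delta$. The vector $\alpha$ has the same expansion (4.4). Therefore

$$\begin{aligned}w^T\delta&=\sqrt\gamma\,\theta\Delta\,\alpha^Tg\to\tau\Delta^2,\\ w^T\xi&=\sqrt{\gamma\theta}\,\xi_1\,\alpha^Tg+\sqrt\gamma\|\xi'\|\,\alpha^Tg'\to\eta,\\ \|w\|_\Sigma^2&=\gamma\theta^2(\alpha^Tg)^2+\gamma\|G'^T\alpha\|^2\to\tau^2\Delta^2+\tau\Delta^2+\eta .\end{aligned}$$

Also $w^T\zeta/\|w\|_\Sigma\sim\mathcal N(0,1/N)$ and $\nu\to\frac12-\pi$. Substitution in (2.1) proves (i).

*The regularized rules.* Let $P$ be the orthogonal projector onto the range of $\hat\Sigma$, and let $\hat\lambda_-\le\hat\lambda_+$ be the extreme nonzero eigenvalues of $\hat\Sigma$. We use the following facts from [6, Section 4.1], which do not depend on (1.1). The matrix $\mathrm E_R[R^T(R\hat\Sigma R^T)^{-1}R]$ shares the eigenvectors of $\hat\Sigma$. Its eigenvalues on the range lie in $(0,k/(\rho\hat\lambda_-)]$. On the null space it is a multiple of the identity, with coefficient at least $k/((\rho-k-1)\hat\lambda_+)$.

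W.h.p. $\hat\lambda_+\le2\hat\lambda_-$. On this event, for every $k$, the ratio of each range eigenvalue to the null space eigenvalue lies in $(0,2]$. For ridge FLD the ratio lies in $(0,1]$. Up to a positive factor, every normal vector under consideration thus has the form

$$w=\hat\delta-z,\qquad z=Pz,\qquad\|z\|\le\|P\hat\delta\| .$$

By (4.4), $\|P\hat\delta\|^2=\hat\delta^TX^TK^{-1}X\hat\delta=O_P(1)$. Furthermore,

$$\|P\Sigma P\|\le\frac{\|X\Sigma X^T\|}{\lambda_{\min}(K)}\le\frac{\gamma\theta^2\|g\|^2+\gamma\|G'\|^2}{\lambda_{\min}(\gamma K)}=O_P(1),$$

and $\mathrm E[\|P\zeta\|^2\mid G]=\mathrm{Tr}(P\Sigma P)/N=O_P(1)$. It follows that $\|z\|_\Sigma$, $|z^T\delta|\le\Delta\|z\|_\Sigma$ and $|z^T\zeta|$ are $O_P(1)$, while $|z^T\xi|=O_P(\gamma^{-1/2})$. These bounds are uniform in $z$.

For the main term $\hat\delta$ we have

$$\sqrt\gamma\,\hat\delta^T\delta\to\sqrt\tau\Delta^2,\qquad\gamma\|\hat\delta\|_\Sigma^2\to\tau\Delta^2+\eta,\qquad\gamma\,\hat\delta^T\xi\to\eta,\qquad\sqrt\gamma\,\hat\delta^T\zeta\to0 .$$

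Consequently, uniformly in $k$ and $\lambda$,

$$s(w)\to\frac{\sqrt\tau\Delta^2}{\sqrt{\tau\Delta^2+\eta}},\qquad\ell(w)=\frac\nu{\sqrt\gamma}\left(\frac\eta{\sqrt{\tau\Delta^2+\eta}}+o_P(1)\right)+o_P(1).$$

Both cases of (ii) now follow from (2.1). Finally, when $N_0=N_1$ the pseudo-inverse has the larger limiting separation exactly when $\tau(\tau\Delta^2+4)>\tau(\tau+1)\Delta^2+4$. This is the condition $\Delta^2<4(1-1/\tau)$. □

## 5. Remarks

### 5.1. On the bound (1.1)

In the setting of Theorem 3.3 with $N_0=N_1$, the right side of (1.1) tends to $\Phi(-1)\approx0.159$ for all $\tau$ and $\Delta$. For $\tau=1$ and $\Delta=10$, the actual error tends to $\Phi(-50/\sqrt{204})<0.0003$. So (1.1) fails with probability tending to one.

The argument in [6] treats the range of $\hat\Sigma$ as a uniformly distributed subspace. This is correct for spherical $\Sigma$. In general the range leans towards directions of high variance, and in our example the mean difference lies in such a direction.

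When $\gamma\to\gamma_0>0$, the right side of (1.1) is $\Phi(-\frac12\sqrt{\gamma_0D^2+4})+o(1)$ on the examples of Theorem 3.2(ii). Now $\psi(\gamma_0)>\gamma_0$ exactly when $\gamma_0<(\sqrt2-1)/2$. Hence (1.1) has counterexamples at every limiting ratio $d/\rho>2+2\sqrt2$. At every limiting ratio in $(1,2+2\sqrt2)$, Theorem 3.2(i) is strictly stronger than (1.1).

### 5.2. On the effect of the condition number

**Corollary 5.1 (Threshold for random guessing).** *Let $\rho\to\infty$ and $\gamma\to0$, with $N_0=N_1$ and $\Delta$ fixed. Let $\bar\kappa\ge1$ depend on $\rho$. Then $\mathrm{Err}(\hat h_+)\to\frac12$ in probability for every sequence of problems with $\kappa\le\bar\kappa$ if and only if $\bar\kappa=o(\sqrt{d/\rho})$.*

*Proof.* If $\gamma\bar\kappa^2\to0$, Theorem 3.1 with $t=2\gamma$ gives $s_*\to0$ in probability, and (2.1) tends to $\frac12$. Otherwise $\gamma\bar\kappa^2\ge\tau>0$ along a subsequence. Theorem 3.3(i) with $\theta=\sqrt{\tau/\gamma}$ then gives a limiting error below $\frac12$. □

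This is the scale at which a spike separates from the sample spectrum [1], although here the limiting error is below $\frac12$ for every $\tau>0$. It is also a modest scale. For the six datasets in [6], $\sqrt{d/\rho}$ lies between 6 and 16.

### 5.3. On the comparison with the ensemble

It is suggested in [6, Section 5.3] that the ensemble overfits no more than the pseudo-inverse does. Theorem 3.3 shows that this cannot be turned into an ordering of their errors, even for the best $k$.

With unequal class sizes, the limiting error of the ensemble can be $\frac12$ while that of $\hat h_+$ is arbitrarily small. If $d/N^3\to\infty$, one extra observation in one class is enough. The cause is the high-dimensional bias of distance-based rules with unequal samples (compare [8]), which the pseudo-inverse suppresses by discarding the null space. This failure concerns the threshold only.

With equal class sizes the gap is smaller, but by (2.2) no change of threshold removes it. For $\tau=4$ and $\Delta=1$, the limiting errors are about $0.342$ for $\hat h_+$ and $0.362$ for every converged ensemble and every ridge rule.

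## 6. Discussion and Future Work

We have identified the optimal coefficient in a lower bound for pseudo-inverse FLD that holds for all Gaussian problems with shared covariance and equiprobable classes. A small ratio $\rho/d$ does not by itself force poor performance. At a fixed Mahalanobis distance, random guessing is guaranteed only when the condition number is small compared with $\sqrt{d/\rho}$.

Three questions remain. The coefficient $\psi$ is approached for well separated classes, and a bound that is optimal at each fixed signal strength would have to optimize the cost of estimating the means as well. Theorem 3.2 excludes $\rho/d\to1$, where only our finite sample bound applies. Finally, Theorem 3.3 concerns the converged ensemble, and we have not treated ensembles of finite size.

## References

1. Baik, J., G. Ben Arous, and S. Péché: 2005, 'Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices'. *Annals of Probability* **33**, 1643–1697.
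2. Bickel, P. and E. Levina: 2004, 'Some theory for Fisher's linear discriminant function, "naive Bayes", and some alternatives when there are many more variables than observations'. *Bernoulli* **10**, 989–1010.
3. Bodnar, T. and N. Parolya: 2024, 'Reviving pseudo-inverses: Asymptotic properties of large dimensional Moore-Penrose and ridge-type inverses with applications'. arXiv:2403.15792.
4. Dereziński, M., F. Liang, Z. Liao, and M. Mahoney: 2020, 'Precise expressions for random projections: Low-rank approximation and randomized Newton'. In: *Advances in Neural Information Processing Systems* **33**.
5. Dobriban, E. and S. Wager: 2018, 'High-dimensional asymptotics of prediction: Ridge regression and classification'. *Annals of Statistics* **46**, 247–279.
6. Durrant, R. J. and A. Kabán: 2015, 'Random projections as regularizers: Learning a linear discriminant from fewer observations than dimensions'. *Machine Learning* **99**, 257–286. Statements and numbering refer to the manuscript of 28 May 2014.
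7. Halko, N., P.-G. Martinsson, and J. Tropp: 2011, 'Finding structure with randomness'. *SIAM Review* **53**, 217–288.
8. Hall, P., J. S. Marron, and A. Neeman: 2005, 'Geometric representation of high dimension, low sample size data'. *J. R. Statist. Soc. B* **67**, 427–444.
9. Hoyle, D.: 2011, 'Accuracy of pseudo-inverse covariance learning: A random matrix theory analysis'. *IEEE Trans. Pattern Analysis and Machine Intelligence* **33**, 1470–1481.
10. Imori, S. and D. von Rosen: 2020, 'On the mean and dispersion of the Moore-Penrose generalized inverse of a Wishart matrix'. *Electronic Journal of Linear Algebra* **36**, 124–133.
11. Mardia, K., J. Kent, and J. Bibby: 1979, *Multivariate Analysis*. Academic Press.
12. Niyazi, L., A. Kammoun, H. Dahrouj, M.-S. Alouini, and T. Al-Naffouri: 2020, 'Asymptotic analysis of an ensemble of randomly projected linear discriminants'. arXiv:2004.08217.
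13. Pastur, L. and M. Shcherbina: 2011, *Eigenvalue Distribution of Large Random Matrices*. American Mathematical Society.
14. Raudys, S. and R. Duin: 1998, 'Expected classification error of the Fisher linear classifier with pseudo-inverse covariance matrix'. *Pattern Recognition Letters* **19**, 385–392.
15. Vershynin, R.: 2012, 'Introduction to the non-asymptotic analysis of random matrices'. In: *Compressed Sensing, Theory and Applications*. Cambridge University Press, pp. 210–268.

## Appendix

### A. Proof of Lemma 4.1

We approximate $T$ by divided differences of bounded resolvents. We evaluate these by Gaussian integration by parts and the Poincaré inequality, following the method of [13].

The hypotheses imply $c\le m\le C$ and $A\ge u_0(d-\rho)/\rho\ge c$. For $x>0$ and $\varepsilon\ge0$, put

$$V=G^TG,\qquad\Theta=\Sigma^{-1}+\varepsilon I,\qquad Z_x=(\Theta+V/x)^{-1}.$$

**Step 1: Approximating $T$.** Let $W$ be the span of the eigenvectors with $\lambda_i>L$, where $L>1$, and put $\bar u=mL/(1+mL)$. From $\sum_iu_i=\rho$ we obtain

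$$\dim W\le\rho\,\frac{1-u_0/\gamma}{\bar u-u_0}.$$

Since $c\le u_0\le\gamma\le1-c$, a sufficiently large constant $L$ makes $\dim W\le(1-c)\rho$. Therefore, w.h.p.,

$$\|G\|\le C,\qquad GG^T\succeq cI,\qquad\|Gz\|\ge c\|z\|\ \text{ for all }z\in W.$$

We work on this event for the rest of Step 1. For $z=z_1+z_2$ with $z_1\in W$ and $z_2\perp W$, we have

$$\|z_2\|^2\le Lz^T\Sigma^{-1}z,\qquad\|z_1\|\le C(\|Gz\|+\|z_2\|).$$

Hence $\Sigma^{-1}+V\succeq cI$, and $\|Z_x\|\le C$ for all $x\le1$ and $\varepsilon\ge0$. Let $Z_x^0$ denote $Z_x$ at $\varepsilon=0$. The resolvent identity gives $\|Z_x-Z_x^0\|\le C\varepsilon$.

Now $Z_x^0=\Sigma^{1/2}x(S+xI)^{-1}\Sigma^{1/2}$. Each nonzero eigenvalue $\sigma$ of $S$ is at least $c$, because $G\Sigma G^T\succeq GG^T$. The divided difference of $x/(\sigma+x)$ at $x\ne x'$ vanishes for $\sigma=0$. For $\sigma\ge c$ it equals $\sigma/((\sigma+x)(\sigma+x'))$, which is within $C(x+x')/(\sigma+1)$ of $1/\sigma$. Also $1/\sigma\le C/(\sigma+1)$. Comparison with $Z_1^0$ in the positive semi-definite order gives

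$$\|T\|\le C,\qquad\left\|T-\frac{Z_x^0-Z_{x'}^0}{x-x'}\right\|\le C(x+x').$$

For a small fixed $h>0$, take $\varepsilon=h^2$, $T_1=(Z_{2h}-Z_h)/h$ and $T_2=(Z_{4h}-Z_{3h})/h$. Then, with constants independent of $h$,

$$a^TTy=a^TT_1y+O(h),\qquad\|Ty\|^2=y^TT_1T_2y+O(h). \tag{A.1}$$

**Step 2: The deterministic quantities.** Let $m_x$ be the positive solution of $\Psi(m_x)=1$, where

$$\Psi(t)=xt+\frac1\rho\sum_i\frac t{\lambda_i^{-1}+\varepsilon+t}.$$

Define $z_i(x)=(\lambda_i^{-1}+\varepsilon+m_x)^{-1}$ and $u_i(x)=m_xz_i(x)$. The equation reads $x=1/m_x-\rho^{-1}\sum_iz_i(x)$. Subtracting its instances at $x$ and $x'$ gives

$$H(x,x'):=\frac{1/m_x-1/m_{x'}}{x-x'}=\left(1-\frac1\rho\sum_iu_i(x)u_i(x')\right)^{-1}.$$

At $x=\varepsilon=0$ we have $m_x=m$ and $\Psi'(m)=A/m\ge c$. The partial derivatives of $\Psi$ in $(t,x,\varepsilon)$ of each fixed order are uniformly bounded on $[m/2,2m]\times[0,1]^2$. By the implicit function theorem there is $h_0>0$, independent of $\rho$, with the following property. For $x,x',\varepsilon\in[0,h_0]$ we have $m_x\in[m/2,2m]$, and the derivatives of $z_i$ and $H$ of each fixed order in $(x,x',\varepsilon)$ are bounded uniformly in $i$ and $\rho$.

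Differentiating at $x=x'=\varepsilon=0$ gives

$$z_i=\frac{u_i}m,\qquad\partial_xz_i=\frac{u_i^2}A,\qquad\partial_xu_i=-\frac{mu_i(1-u_i)}A,$$

$$H=\frac1A,\qquad\partial_xH=\partial_{x'}H=-\frac{mb}{A^2},\qquad\partial_x\partial_{x'}H=\frac{m^2(b^2+\beta)}{A^3}.$$

At the same point, therefore,

$$\partial_x\partial_{x'}\left[z_i(x)z_i(x')H(x,x')\right]=\frac{u_i^2\left((u_i-b)^2+\beta\right)}{A^3}. \tag{A.2}$$

**Step 3: The resolvents.** Fix $\varepsilon$ and $x\ne x'$ in $(0,h_0]$, and write $Z=Z_x$, $Z'=Z_{x'}$. We show that

$$\begin{aligned}a^TZy&=\sum_ia_iy_iz_i(x)+o_P(1),\\ y^TZZ'y&=\sum_iy_i^2z_i(x)z_i(x')H(x,x')+o_P(1).\end{aligned} \tag{A.3}$$

For every $G$ we have $\|Z\|\le1/\varepsilon$, $\|GZ\|^2\le x/\varepsilon$ and $\|GZG^T\|\le x$. Moreover

$$\mathrm dZ=-x^{-1}Z(\mathrm dG^T\,G+G^T\mathrm dG)Z .$$

Thus $Z$ is a Lipschitz function of $G$ in the Frobenius norm, with constant independent of $\rho$. By the Gaussian Poincaré inequality, the variances of $a^TZy$, $y^TZZ'y$, $\mathrm{Tr}(Z)/\rho$ and $\mathrm{Tr}(ZV)/(\rho x)=(d-\mathrm{Tr}(Z\Theta))/\rho$ are $O(1/\rho)$. It remains to compute expectations.

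Let $p'=Z'y$, and let $p$ be either $a$ or $Zy$. Writing $\partial_{lj}=\partial/\partial G_{lj}$, integration by parts gives

$$\mathrm E\,p^TVp'=\frac1\rho\sum_{l,j}\mathrm E\,\partial_{lj}\left[p_j(Gp')_l\right].$$

From the formula for $\mathrm dZ$,

$$\sum_{l,j}p_j\,\partial_{lj}(Gp')_l=\left(\rho-\frac{\mathrm{Tr}(Z'V)}{x'}\right)p^Tp'-\frac{(Gp')^TGZ'p}{x'}.$$

When $p=Zy$ there is the further contribution

$$\sum_{l,j}(\partial_{lj}p_j)(Gp')_l=-\frac{\mathrm{Tr}(Z)}x\,p^TVp'-\frac{(Gp')^TGZp}x .$$

The last term in each of these two displays is $O(1)$. Put $\omega=1-\mathrm E\,\mathrm{Tr}(Z'V)/(\rho x')\ge0$. Since the normalized traces concentrate, uniformly in the unit vectors $a,y$ we get

$$\mathrm E\,a^TVZ'y=\omega\,\mathrm E\,a^TZ'y+o(1), \tag{A.4}$$

$$\left(1+\frac{\mathrm E\,\mathrm{Tr}(Z)}{\rho x}\right)\mathrm E\,y^TZVZ'y=\omega\,\mathrm E\,y^TZZ'y+o(1). \tag{A.5}$$

Combining (A.4) with $(\Theta+V/x')Z'=I$ yields $\mathrm EZ'=(\Theta+(\omega/x')I)^{-1}+o(1)$ in operator norm. Substituting this into the definition of $\omega$ gives $\Psi(\omega/x')=1+o(1)$, where $\Psi$ has parameter $x'$. Since $\Psi'\ge x'$, we obtain $\omega=x'm_{x'}+o(1)$. This proves the first formula of (A.3) at $x'$, and the same argument applies at $x$.

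The bracket in (A.5) therefore equals $1/(xm_x)+o(1)$. The resolvent identity gives $ZVZ'=xx'(Z-Z')/(x-x')$, so

$$\mathrm E\,y^TZZ'y=\frac{\mathrm E\,y^T(Z-Z')y}{(x-x')m_xm_{x'}}+o(1).$$

Since $z_i(x)-z_i(x')=(m_{x'}-m_x)z_i(x)z_i(x')$, the second formula of (A.3) follows.

**Step 4: Conclusion.** Take $h\le\min\{1,h_0\}/4$ and insert (A.3) into (A.1). This produces a first divided difference of $\sum_ia_iy_iz_i(x)$ and a mixed divided difference of $\sum_iy_i^2z_i(x)z_i(x')H(x,x')$. By Step 2, these differ by $O(h)$ from the corresponding derivatives at $x=x'=\varepsilon=0$. Those derivatives are given by $\partial_xz_i=u_i^2/A$ and (A.2). Both formulas of the lemma thus hold with error $O(h)+o_P(1)$. Letting $\rho\to\infty$ and then $h\to0$ completes the proof. □
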